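\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The restricted isometry threshold of block diagonal matrices]
{The Sharp Restricted Isometry Threshold of Block Diagonal Matrices
with Subexponential Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many rows per block a block diagonal random matrix with
$\alpha$-subexponential entries, $1\le\alpha\le2$, needs for the group
restricted isometry property. This class of entries contains all
$\varphi$-sub-Gaussian variables. For $s$ active groups out of $G$, of size at
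most $g$, in a basis of block coherence $\kappa$, the worst-case answer at fixed
distortion has order
\[
1+s\kappa^2\Big[g+\log^{2/\alpha}\frac{eG}{s}
+\log\Big(1+\frac1{s\kappa^2}\Big)\log^{2/\alpha}s\Big].
\]
The upper bound always holds, and it is attained whenever $G\kappa^2\ge1$. The
earlier bound of Chen, Dai and Ding was quadratic in $s$ and in $g$. We also prove
a uniform Hanson--Wright inequality which identifies the threshold, up to
constants, for each individual basis and each set of signals.
\end{abstract}

\maketitle

\section{Introduction}

A matrix has the restricted isometry property (RIP) \cite{CT} if it nearly
preserves the length of every sparse vector. The property guarantees stable
recovery for most algorithms of compressed sensing, so one wants to know how many
rows a given random model needs in order to have it. When a signal is divided among
$L$ sensors, each taking $m$ measurements of its own part, the model is a block
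diagonal matrix. The answer then depends on how the sparsity basis spreads energy
over the blocks.

For sub-Gaussian entries, Eftekhari, Yap, Rozell and Wakin \cite{EYRW} deduced the
RIP from the chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR}. Koep,
Behboodi and Mathar \cite{KBM} extended this to group sparsity. Both bounds are
linear in the sparsity $s$ and carry four logarithmic factors. Chen, Dai and Ding
\cite{CDD} allowed $\varphi$-sub-Gaussian entries, with a bound that is quadratic in
$s$ and in the group size. Later, Dai, Diao and Wang \cite{DDW} proved exact recovery
for subexponential entries through an $\ell_1/\ell_2$ substitute for the RIP. Their
number of rows per block grows linearly with $L$. Unstructured matrices are better
understood. A dense matrix with $D$ columns and $\alpha$-subexponential entries has
the RIP with about $s\log^{2/\alpha}(eD/s)$ rows, by work of Adamczak, Litvak, Pajor
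and Tomczak-Jaegermann \cite{ALPT}; see \cite{DHUW} for recent related results.

We find the correct order of $m$ in the block diagonal model, including the
logarithms and their dependence on the tails. Theorem \ref{thm:HW} shows that, for
an arbitrary set of signals, the threshold is the squared norm on that set of a
matrix with a single row in each block. Theorem \ref{thm:RIP} estimates this norm
for group-sparse signals and gives the rate displayed in the abstract. Theorem
\ref{thm:lower} shows that every term of the rate is necessary. When
$s\kappa^2\ge2$, it also shows that our dependence on the distortion is optimal.

\subsection{Organization of the paper}
Section 2 fixes notation and states the known results that we use. Section 3
contains, in this order, the deviation inequality, a bound for the one-row matrix,
the group-RIP, and the lower bounds.

\section{Preliminaries}

\subsection{Notations}
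Fix $\alpha\in[1,2]$ and let $\alpha^*\in[2,\infty]$ be its conjugate exponent. We
write $B_q$ for the unit ball of $\ell_q$, $\|\cdot\|$ for the Euclidean norm of a
vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.
Put $\log_+=\max(\log,0)$ and
$\|\xi\|_{\Psi_\alpha}=\inf\{t>0:\E\exp(|\xi/t|^\alpha)\le2\}$.

Throughout, $D=dL$ and $\B=\operatorname{diag}(\Phi_1,\dots,\Phi_L)$. The blocks
$\Phi_l$ are real $m\times d$ matrices whose entries are all independent, with mean
$0$, variance $1$ and $\Psi_\alpha$-norm at most $\tau$. The blocks of $z\in\R^D$ are
$z_1,\dots,z_L$. Constants $c,C,C_0,\dots$, and those implicit in $\lesssim$ and
$\asymp$, depend only on $\alpha$ and $\tau$.

For $\beta\in\{2,\alpha\}$, let $\nu_\beta$ be the law of variance one with density
proportional to $\exp(-c_\beta|t|^\beta)$. Thus $\nu_2$ is standard Gaussian. The
symbols $\zeta^{(\beta)},\theta^{(\beta)}$ denote independent vectors with i.i.d.\
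coordinates of law $\nu_\beta$, and $\zeta=\zeta^{(\alpha)}$.

\subsection{$\varphi$-sub-Gaussian variables}
Let $\varphi$ be an Orlicz $N$-function with convex conjugate $\varphi^*$. A centered
variable $\xi$ is $\varphi$-sub-Gaussian with parameter $a$ if
$\E e^{\lambda\xi}\le e^{\varphi(a\lambda)}$ for all real $\lambda$. Then
$\PP\{|\xi|>at\}\le2e^{-\varphi^*(t)}$. Since $\varphi^*(t)\ge t-\varphi(1)$, our
assumptions hold for \emph{every} $\varphi$, with $\alpha=1$ and $\tau=C(\varphi)a$.
They hold for a given $\alpha>1$ if $\varphi(x)=O(|x|^{\alpha^*})$ at infinity.
Conversely, for $\alpha>1$ the law $\nu_\alpha$ is $\varphi$-sub-Gaussian with
$\varphi(x)=x^2+|x|^{\alpha^*}$.

Say that $\xi$ is \emph{dominated} by $\vartheta$ if
$\PP\{|\xi|>t\}\le C\PP\{C|\vartheta|>t\}$ for all $t>0$. A variable of bounded
$\Psi_\beta$-norm is dominated by one of law $\nu_\beta$. Symmetrization and the
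contraction principle give the following; see \cite[Lemma 4.6]{LT}.

\begin{lemma}\label{lem:comp}
Let $\xi_i$ be independent and centered, let $\vartheta_i$ be independent and
symmetric, and let each $\xi_i$ be dominated by $\vartheta_i$. Then
$\E f(\xi)^k\lesssim\E f(\vartheta)^k$ for every seminorm $f$ and $k=1,2$.
\end{lemma}

\subsection{The Generic Chaining}
For a pseudometric space $(V,\varrho)$, let
\[
\gamma_\beta(V,\varrho)=\inf\sup_{v\in V}\sum_{n\ge0}2^{n/\beta}\varrho(v,V_n),
\]
the infimum being over subsets with $|V_0|=1$ and $|V_n|\le2^{2^n}$. This functional
does not increase under $1$-Lipschitz surjections, and
$\gamma_\beta(V,\varrho_1+\varrho_2)\lesssim
\gamma_\beta(V,\varrho_1)+\gamma_\beta(V,\varrho_2)$; see \cite{Tbook}.

\begin{lemma}[Talagrand \cite{T94}]\label{lem:MM}
For every nonempty bounded $V\subset\R^n$,
\[
W_\beta(V):=\E\sup_{v\in V}\ip{\zeta^{(\beta)}}{v}
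\asymp\gamma_2(V,\ell_2)+\gamma_\beta(V,\ell_{\beta^*}).
\]
\end{lemma}

\subsection{Order 2 chaos variables}
The square of a variable of bounded $\Psi_\alpha$-norm is dominated by a product of
two independent variables of law $\nu_\alpha$. Hence
\cite[Proposition 3.1]{DSUW}, which is also \cite[Lemma 2.3]{CDD}, gives the
following.

\begin{lemma}\label{lem:dec}
Let $\xi$ have independent centered coordinates of $\Psi_\alpha$-norm at most $\tau$,
and let $\zeta'$ be an independent copy of $\zeta$. For every bounded family of
square matrices $M$,
\[
\E\sup_M|\xi^\top M\xi-\E\xi^\top M\xi|\lesssim\E\sup_M|\zeta^\top M\zeta'|.
\]
\end{lemma}

\subsection{Tails and Moments}
For $p\ge1$ define
\[
N_p(a)=\|a\|+p^{1/\alpha-1/2}\|a\|_{\alpha^*},\qquad
\mathcal B_p=\sqrt p\,B_2+p^{1/\alpha}B_\alpha\subset2p^{1/\alpha}B_2 .
\]
The support function of $\mathcal B_p$ is $\sqrt p\,N_p$. The norms $N_p$ are
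nondecreasing in $p$, and
\begin{equation}\label{eq:N}
N_p(a)\le2\sqrt p\,\|a\|,\qquad \sqrt{p+1}\,N_{p+1}(a)\le2\sqrt p\,N_p(a).
\end{equation}

\begin{lemma}[Gluskin and Kwapie\'n \cite{GK}; see {\cite[(14)]{LS}}]\label{lem:GK}
For $p\ge1$, $\|\ip{\zeta}{a}\|_{L_p}\asymp\sqrt p\,N_p(a)$.
\end{lemma}

By Markov's inequality, it follows that
\begin{equation}\label{eq:dom}
\ip{\zeta}{a}\ \text{ is dominated by }\
\sum_{\lambda\in\{2,\alpha\}}\|a\|_{\lambda^*}\vartheta_\lambda ,
\end{equation}
where the $\vartheta_\lambda$ are independent with laws $\nu_\lambda$. Symmetry and
the Paley--Zygmund inequality for $|\ip{\zeta}{a}|^p$ give $c_1>0$ and $C_1\ge1$ with
\begin{equation}\label{eq:PZ}
\PP\{\ip{\zeta}{a}\ge c_1\sqrt p\,N_p(a)\}\ge2e^{-C_1p},\qquad p\ge1.
\end{equation}

\begin{lemma}[Talagrand \cite{T94}; see {\cite[Theorem 4.19]{Led}}]\label{lem:conc}
There is $C_0$ such that every closed $\mathcal A\subset\R^n$ with
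$\PP\{\zeta\in\mathcal A\}\ge1/4$ satisfies
\[
\PP\{\zeta\notin\mathcal A+C_0\mathcal B_p\}\le e^{-4p},\qquad p\ge1.
\]
In particular, if $f$ is $1$-Lipschitz for the Euclidean norm, the deviation of
$f(\zeta)$ from its median or mean has bounded $\Psi_\alpha$-norm. The same holds
with $2$ in place of $\alpha$.
\end{lemma}

\section{Main Results and Proofs}

\subsection{A uniform Hanson--Wright inequality for block diagonal matrices}
For a nonempty compact set $T\subset B_2\subset\R^D$, put
\[
\Delta_T=\sup_{z\in T}\big|m^{-1}\|\B z\|^2-\|z\|^2\big|.
\]
The inequalities of \cite{KMR,DSUW,CDD} bound $\Delta_T$ through $\gamma$-functionals
of a set of matrices in operator norms. The factor $s^2$ in \cite{CDD} comes from
estimating a $\gamma_1$-functional of this kind. We use instead the
\emph{one-row width} $\omega_\beta=\omega_\beta(T)$, defined by
\[
\|v\|_T=\sup_{z\in T}\Big(\sum_{l=1}^L\ip{v_l}{z_l}^2\Big)^{1/2},\qquad
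\omega_\beta^2=\E\|\zeta^{(\beta)}\|_T^2 .
\]
The seminorm $\|\cdot\|_T$ is $1$-Lipschitz, and $\omega_2\lesssim\omega_\alpha$ by
Lemma \ref{lem:comp}.

\begin{theorem}\label{thm:HW}
{\rm(i)} Let $p\ge1$ and $\Omega_\beta=\omega_\beta(T)+p^{1/\beta}$. With probability
at least $1-e^{-p}$,
\[
m\Delta_T\lesssim\sqrt m\,\Omega_2+m^{1/\alpha^*}\Omega_\alpha+\Omega_\alpha^2 .
\]
The same bound, with $p=1$, holds for $m\E\Delta_T$.

{\rm(ii)} Let the entries have law $\nu_\alpha$. Then
$m\E\Delta_T\ge\omega_\alpha^2-1$. Moreover, if $\sup_{z\in T}\|\B z\|^2\le2m$ with
probability at least $1/2$, then $m\gtrsim1+\omega_\alpha^2$.
\end{theorem}

So at fixed distortion, order $1+\omega_\alpha(T)^2$ rows per block suffice for all
admissible entries and are necessary for the law $\nu_\alpha$, whatever the set $T$.

We first prove a Chevet-type inequality. For $L=1$ and product sets it is due to
Lata{\l}a and Strzelecka \cite{LS}, following \cite{ALLPT}, and we use Lemma
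\ref{lem:MM} as they do. Inequality \eqref{eq:tensor} lets us keep the size of each
block inside the supremum. Let $Z=\operatorname{diag}(Z_1,\dots,Z_L)$ be the matrix
$\B$ with entries of law $\nu_\alpha$.

\begin{lemma}\label{lem:chevet}
For every nonempty bounded set $V$ of pairs $(u,z)\in\R^{mL}\times\R^{dL}$,
\[
\E\sup_V\ip{u}{Zz}\lesssim\sum_{\beta\in\{2,\alpha\}}\Big(
\E\sup_V\sum_l\|u_l\|_{\beta^*}\ip{\zeta^{(\beta)}_l}{z_l}
+\E\sup_V\sum_l\|z_l\|_{\beta^*}\ip{\theta^{(\beta)}_l}{u_l}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\beta$ and write $|\cdot|$ for the $\ell_{\beta^*}$-norm. Put $a_l=|u_l|z_l$,
$b_l=|z_l|u_l$ and $r_l=|a_l|=|b_l|$, and use primes for a second pair $(u',z')$. If
$r_lr_l'>0$, then
\[
u_l\otimes z_l-u_l'\otimes z_l'
=(b_l-b_l')\otimes\frac{a_l}{r_l}
+\frac{b_l'}{r_l'}\otimes\Big(a_l-a_l'+(r_l'-r_l)\frac{a_l}{r_l}\Big).
\]
Consequently
\begin{equation}\label{eq:tensor}
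|u_l\otimes z_l-u_l'\otimes z_l'|\le|b_l-b_l'|+2|a_l-a_l'|,
\end{equation}
and this is immediate if $r_lr_l'=0$. Take $\ell_{\beta^*}$-norms over $l$. The
properties of $\gamma_\beta$ and the lower bound in Lemma \ref{lem:MM} yield
\[
\gamma_\beta\big(\{(u_l\otimes z_l)_l\},\ell_{\beta^*}\big)
\lesssim W_\beta(\{(a_l)_l\})+W_\beta(\{(b_l)_l\}),
\]
where the sets are indexed by $V$. Sum over $\beta$ and apply the upper bound in
Lemma \ref{lem:MM}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HW}]
Let $\beta,\lambda$ range over $\{2,\alpha\}$, and put
$m_\lambda=m^{1/\lambda^*}+\log m$. We first show that
\begin{equation}\label{eq:M}
M_{\beta,\lambda}:=\E\sup_{z\in T}\Big(\sum_l\|z_l\|_{\beta^*}^2
\|\theta_l^{(\beta)}\|_{\lambda^*}^2\Big)^{1/2}\lesssim m_\lambda+\omega_\alpha .
\end{equation}
The independent variables $\|\theta^{(\beta)}_l\|_{\lambda^*}$ have mean at most
$Cm_\lambda$. After centering, they have bounded $\Psi_\beta$-norm by Lemma
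\ref{lem:conc}. So Lemma \ref{lem:comp} gives, with $\vartheta_l$ i.i.d.\ of law
$\nu_\beta$,
\[
M_{\beta,\lambda}\lesssim m_\lambda+
\E\sup_{z\in T,\ \|t\|\le1}\sum_lt_l\|z_l\|_{\beta^*}\vartheta_l .
\]
Let $V=\{(t_lz_l)_l:z\in T,\ \|t\|\le1\}$, and let $V'$ be its image under
$v\mapsto(\|v_l\|_{\beta^*})_l$. Splitting $t$ into positive and negative parts bounds
the last expectation by $2W_\beta(V')$. The map is $1$-Lipschitz for both $\ell_2$
and $\ell_{\beta^*}$. Hence $W_\beta(V')\lesssim W_\beta(V)\le\omega_\beta$ by Lemma
\ref{lem:MM}, and \eqref{eq:M} follows.

Apply Lemma \ref{lem:chevet} to $\{u:\sum_l\|u_l\|_\lambda^2\le1\}\times T$. Since
$\|u_l\|_{\beta^*}\le\|u_l\|_\lambda$, H\"older's inequality gives
\begin{equation}\label{eq:R}
R_\lambda:=\E\sup_{z\in T}\Big(\sum_l\|Z_lz_l\|_{\lambda^*}^2\Big)^{1/2}
\lesssim\sum_\beta(\omega_\beta+M_{\beta,\lambda})\lesssim m_\lambda+\omega_\alpha .
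\end{equation}

By Lemma \ref{lem:dec}, $m\E\Delta_T\lesssim\E\sup_{z\in T}|\ip{Z'z}{Zz}|$, where $Z'$
is an independent copy of $Z$. Condition on $Z'$ and apply Lemma \ref{lem:chevet} to
$\{(\pm Z'z,z):z\in T\}$. This gives
\[
m\E\Delta_T\lesssim\sum_\beta\Big(\omega_\beta R_\beta+\E\sup_{z\in T}
\Big|\sum_l\|z_l\|_{\beta^*}\ip{(Z_l')^{\top}\theta_l^{(\beta)}}{z_l}\Big|\Big).
\]
Given $\theta^{(\beta)}$, the coordinates of the vectors
$(Z_l')^\top\theta^{(\beta)}_l$ are independent. By \eqref{eq:dom} and Lemma
\ref{lem:comp}, we may replace these vectors by
$\sum_\lambda\|\theta_l^{(\beta)}\|_{\lambda^*}\zeta_l^{(\lambda)}$ at the cost of a
constant. Cauchy--Schwarz then bounds the last expectation by
$C\sum_\lambda M_{\beta,\lambda}\omega_\lambda$. By \eqref{eq:M}, \eqref{eq:R} and
$\log^2m\lesssim\sqrt m$,
\begin{equation}\label{eq:mean}
m\E\Delta_T\lesssim\sum_\lambda\omega_\lambda(m_\lambda+\omega_\alpha)
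\lesssim\sqrt m\,(1+\omega_2)+m^{1/\alpha^*}\omega_\alpha+\omega_\alpha^2 .
\end{equation}

For the tail bound, place $n=\lceil e^p\rceil$ independent copies of $\B$ along a
diagonal. Let $T'\subset(\R^D)^n$ be the union of the $n$ corresponding copies of
$T$. Then $\Delta_{T'}$ is the maximum of $n$ independent copies of $\Delta_T$, and
$\omega_\beta(T')\lesssim\Omega_\beta$ by Lemma \ref{lem:conc}. By Markov's
inequality, $q=\PP\{\Delta_T>2\E\Delta_{T'}\}$ satisfies $(1-q)^n\ge1/2$, so
$q\le e^{-p}$. Now \eqref{eq:mean} for $T'$ proves (i).

For (ii), let $\zeta$ consist of the first rows of the blocks. Choose $z\in T$, as a
measurable function of $\zeta$, to attain $\|\zeta\|_T$. The other rows are
independent of $z$, so
\[
m\E\Delta_T\ge\E\big(\|\B z\|^2-m\|z\|^2\big)
=\omega_\alpha^2-\E\|z\|^2\ge\omega_\alpha^2-1 .
\]
Under the hypothesis of the last assertion, $\|\zeta\|_T$ has a median at most
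$\sqrt{2m}$. Lemma \ref{lem:conc} gives $\omega_\alpha\le\sqrt{2m}+C\lesssim\sqrt m$.
\end{proof}

\subsection{A bound for the one-row width}
In this subsection the blocks may have different sizes. We write
$\R^D=\bigoplus_{l\le L}\R^{d_l}$ and regard each $\R^{d_l}$ as a subspace. The
definitions of $\|\cdot\|_T$ and $\omega_\alpha(T)$ are unchanged.

\begin{proposition}\label{prop:width}
Let $T\subset B_2$ be nonempty and compact, let $A,h>0$, and let
$F:\R^D\to[0,\infty)$ be convex with $F(0)=0$. Suppose that for all $y\in\R^D$ and
$l\le L$:
\begin{enumerate}
\item[(a)] $\ip{y}{z}^2\le F(y)$ for $z\in T$;
\item[(b)] $\E F(y+u\zeta_l)\le F(y)+Au^2$ for $u\in\R$;
\item[(c)] $F(y+v)+F(y-v)\le2F(y)+h\|v\|^2$ for $v\in\R^{d_l}$.
\end{enumerate}
Then $\omega_\alpha(T)^2\lesssim K:=1+A+h\log^{2/\alpha}(eL)$.
\end{proposition}

We prepare the proof. Let $x(y)$ be the subgradient of $F$ at $y$ of least norm, and
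put
\[
\mathcal D_y(v)=F(y+v)-F(y)-\ip{x(y)}{v}.
\]
This function is convex and nonnegative. By (b), the set
$\{v\in\R^{d_l}:\mathcal D_y(2uv)\le8Au^2\}$ contains $\zeta_l$ with probability at
least $1/2$. By (c), $\mathcal D_y(v)\le h\|v\|^2$ on $\R^{d_l}$. Lemma
\ref{lem:conc} and convexity therefore give, for fixed $y,u,l$ and $p\ge1$,
\begin{equation}\label{eq:smooth}
\PP\big\{\mathcal D_y(u\zeta_l)>u^2(4A+8C_0^2hp^{2/\alpha})\big\}\le e^{-4p}.
\end{equation}
Let $p_*=\lceil\log(eL)\rceil$. Since $\mathcal D_0=F$, (a) and \eqref{eq:smooth} show
that, for $w_0=CK$ with a suitable $C$, with probability at least $1-e^{-4}$,
\begin{equation}\label{eq:max}
\max_l\sup_{z\in T}\ip{\zeta_l}{z_l}^2\le w_0 .
\end{equation}
For $k\ge0$ and $z\in T$, set
\[
w_k=2^{-k}w_0,\qquad \epsilon_k=\frac{\sqrt{w_k}}{12C_0},\qquad
\mathcal N_k(z)=\Big\{x\in\R^D:\max_lN_{p_*}(x_l-z_l)\le\epsilon_k\Big\}.
\]

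The next lemma is a majorizing measure bound in the spirit of Talagrand's ellipsoid
theorem \cite{Tbook}. Its proof charges the corrections at all accuracies to a single
potential, an idea used by Burstein, Iosevich and Krause \cite{BIK} for subsampled
Fourier matrices. Our corrections have random directions, so that their cost does
not depend on the dimensions $d_l$.

\begin{lemma}\label{lem:descent}
There are probability measures $\mathsf Q_k$ on $\R^D$ such that
$H_k(z):=-\log\mathsf Q_k(\mathcal N_k(z))$ satisfies
$\sum_{k\ge0}w_kH_k(z)\lesssim K$ for all $z\in T$.
\end{lemma}

\begin{proof}
Let $t_k=c_2\sqrt{p_*}\,\epsilon_k/K$, with $c_2$ small. Consider the following Markov
chain on pairs $(y,k)$, started at $(0,0)$. With probability $1/2$ it \emph{advances}:
it outputs $X_k=x(y)$ and moves to $(y,k+1)$. Otherwise it \emph{jumps} to
$(y+t_k\tilde\zeta_l,k)$, where $l$ is uniform in $\{1,\dots,L\}$ and $\tilde\zeta$ is
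a fresh copy of $\zeta$. Let $\mathsf Q_k$ be the law of $X_k$.

Fix $z\in T$ and put $f(y)=F(y)-\ip{y}{z}$. Then $f(0)=0$, and $f\ge-1/4$ by (a).
Suppose that $x(y)\notin\mathcal N_k(z)$, and choose $l$ with
$N_{p_*}(z_l-x(y)_l)>\epsilon_k$. Use \eqref{eq:PZ} with $p=p_*$ and
\eqref{eq:smooth} with $p=C_1p_*$. With probability at least $e^{-C_1p_*}$,
\begin{align*}
f(y+t_k\tilde\zeta_l)-f(y)
&=\mathcal D_y(t_k\tilde\zeta_l)-t_k\ip{\tilde\zeta_l}{z_l-x(y)_l}\\
&\le CKt_k^2-c_1t_k\sqrt{p_*}\,\epsilon_k\le-c_3p_*w_k/K ,
\end{align*}
provided $c_2$ is small enough.

If $x(y)\in\mathcal N_k(z)$, call the move from $(y,k)$ \emph{correct} when it is an
advance. This has probability $1/2$. If $x(y)\notin\mathcal N_k(z)$, call it correct
when it is a jump that lowers $f$ by at least $c_3p_*w_k/K$. This has probability at
least $e^{-C_1p_*}/(2L)\ge e^{-C_2p_*}$.

Let $\E_z$ refer to the chain in which each transition is conditioned to be correct,
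and let $n_j$ be its number of jumps at level $j$. The lower bound on $f$ gives,
along every such path,
\[
p_*\sum_jw_jn_j\le K/(4c_3).
\]
In particular, each $n_j$ is bounded. If all moves of the original chain up to the
output of $X_k$ are correct, then $X_k\in\mathcal N_k(z)$. A change of measure gives
\[
\mathsf Q_k(\mathcal N_k(z))\ge2^{-k-1}\E_z\exp\big(-C_2p_*(n_0+\dots+n_k)\big).
\]
By Jensen's inequality, $H_k(z)\le k+1+C_2p_*\sum_{j\le k}\E_zn_j$. Multiply by
$w_k$, sum over $k$, and use $\sum_{k\ge j}w_k=2w_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
We add up the rows on which $z$ is large, perturbing each one so that $F$ grows
slowly. A row that cannot be perturbed in this way is a rare event. Lemma
\ref{lem:descent} will allow a union bound over such events.

\emph{Step 1: labels.} A label is a triple $(l,p,\sigma)$ with $l\le L$,
$p\in\{1,\dots,p_*\}$ and $\sigma=\pm1$. For a set $I$ of labels, let $p(I)$ be the sum
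of their second coordinates. For $x\in\R^D$, let $\mathcal E_k(x)$ be the set of
labels with $p=p_*$ or $N_p(x_l)\ge2\epsilon_k$. The formula
\[
\pi_k(I)=\int\mathbf 1_{\{I\subset\mathcal E_k(x)\}}\,e^{-p(I)}
\prod_{(l,p,\sigma)\in\mathcal E_k(x)}(1+e^{-p})^{-1}\,d\mathsf Q_k(x)
\]
defines a probability distribution on sets of labels.

\emph{Step 2: a procedure.} For $y\in\R^D$ and $u\ne0$, let
\[
\mathcal A(y,l,u)=\{v\in\R^{d_l}:F(y+uv)\le F(y)+2Au^2\}.
\]
The variable $\frac12(F(y+u\zeta_l)+F(y-u\zeta_l))-F(y)$ is nonnegative and has mean
at most $Au^2$. So with probability at least $1/2$, one of $\pm\zeta_l$ lies in
$\mathcal A(y,l,u)$. By symmetry, $\PP\{\zeta_l\in\mathcal A(y,l,u)\}\ge1/4$.

Fix sets of labels $I_0,\dots,I_k$ in which no index $l$ occurs twice. Start from
$y=0$ and examine $I_0,I_1,\dots$ in turn, each in increasing order of $l$. For
$(l,p,\sigma)\in I_j$ put $u=\sigma\sqrt{pw_j}$.
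\begin{itemize}
\item If $\zeta_l\notin\mathcal A(y,l,u)+C_0\mathcal B_p$, call the label
\emph{exceptional} and leave $y$ unchanged.
\item Otherwise call it \emph{ordinary}. Let $v_l$ be the point of least norm in the
compact convex set $\mathcal A(y,l,u)\cap(\zeta_l-C_0\mathcal B_p)$, and replace $y$
by $y+uv_l$.
\end{itemize}
Let $\Gamma_j$ be the sum of $p$ over the exceptional labels of $I_j$. It does not
depend on the later sets.

When a label is examined, $y$ depends only on blocks examined earlier. By Lemma
\ref{lem:conc}, the label is exceptional with conditional probability at most
$e^{-4p}$. Each label thus contributes a factor at most $2\le e^p$ to
$\E\exp(4\sum_j\Gamma_j)$, and this expectation is at most $\exp(\sum_jp(I_j))$. By
Markov's inequality, the bound
\begin{equation}\label{eq:union}
4\sum_{j\le k}\Gamma_j\le\sum_{j\le k}\big(p(I_j)-\log\pi_j(I_j)\big)+k+3
\end{equation}
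fails with probability at most $e^{-k-3}\prod_{j\le k}\pi_j(I_j)$. Sum over all $k$
and all $I_0,\dots,I_k$. With probability greater than $1/2$, \eqref{eq:max} and all
the inequalities \eqref{eq:union} hold. Fix such a $\zeta$.

\emph{Step 3: the labels of a signal.} Let $z\in T$ and $a_l=\ip{\zeta_l}{z_l}$. Call
$l$ \emph{large} if $|a_l|>2C_0N_1(z_l)$. The other indices contribute at most
$16C_0^2$ to $\sum_la_l^2$. For large $l$, let $p_l$ be the largest integer $p\le p_*$
with
\begin{equation}\label{eq:pl}
|a_l|>2C_0\sqrt p\,N_p(z_l).
\end{equation}
By \eqref{eq:max}, there is a unique $k\ge0$ with $w_k\le a_l^2/p_l<2w_k$. Put the
label $(l,p_l,\operatorname{sgn}a_l)$ in $I_k$. Its coefficient
$u_l=\operatorname{sgn}(a_l)\sqrt{p_lw_k}$ satisfies $u_l^2\le a_l^2<2u_l^2$.

Let $x\in\mathcal N_k(z)$. If $(l,p,\sigma)\in I_k$ and $p<p_*$, then maximality and
\eqref{eq:N} give $\sqrt{pw_k}\le|a_l|\le4C_0\sqrt p\,N_p(z_l)$. So
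$N_p(z_l)\ge3\epsilon_k$ and $N_p(x_l)\ge2\epsilon_k$. This shows that
$I_k\subset\mathcal E_k(x)$. Conversely, a label in $\mathcal E_k(x)$ with $p<p_*$ has
$N_p(z_l)\ge\epsilon_k$, hence $4p\|z_l\|^2\ge\epsilon_k^2$. It follows that
\begin{equation}\label{eq:prior}
-\log\pi_k(I_k)\le p(I_k)+H_k(z)+b_k,
\end{equation}
where
\[
b_k=2Le^{-p_*}+2\sum_l\sum_{p\ge1}e^{-p}\,
\mathbf 1_{\{\epsilon_k^2\le4p\|z_l\|^2\}}.
\]
Summing geometric series, we get
$\sum_kw_kb_k\lesssim w_0+\sum_{l,p}pe^{-p}\|z_l\|^2\lesssim K$.

\emph{Step 4: conclusion.} Run the procedure on these sets $I_0,I_1,\dots$, of which
finitely many are nonempty. Let $S_{\rm e}$ and $S_{\rm o}$ be the sums of $u_l^2$ over
the exceptional and the ordinary labels. Then
\[
S_{\rm e}=\sum_jw_j\Gamma_j,\qquad S_{\rm e}+S_{\rm o}=\sum_jw_jp(I_j).
\]
Insert \eqref{eq:prior} in \eqref{eq:union}, multiply by $w_k/2$ and sum over
$k\ge0$. Lemma \ref{lem:descent} gives
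$4S_{\rm e}\le2(S_{\rm e}+S_{\rm o})+CK$, so $S_{\rm e}\le S_{\rm o}+CK$.

The final vector $y=\sum_{\text{ordinary}}u_lv_l$ satisfies $F(y)\le2AS_{\rm o}$ by
construction. For an ordinary label, \eqref{eq:pl} gives
\[
|\ip{\zeta_l-v_l}{z_l}|\le C_0\sqrt{p_l}\,N_{p_l}(z_l)\le|a_l|/2,
\]
so $u_l\ip{v_l}{z_l}\ge u_l^2/2$. By (a),
\[
S_{\rm o}^2/4\le\ip{y}{z}^2\le F(y)\le2AS_{\rm o}.
\]
Thus $S_{\rm o}\le8A$ and
$\sum_la_l^2\le16C_0^2+2(S_{\rm e}+S_{\rm o})\lesssim K$. As $z\in T$ was arbitrary,
$\|\zeta\|_T^2\lesssim K$ with probability greater than $1/2$. Lemma \ref{lem:conc}
turns this into $\omega_\alpha(T)^2\lesssim K$.
\end{proof}

\subsection{The group-RIP for block diagonal matrices}
Let $\mathcal S=\{\mathcal S_1,\dots,\mathcal S_G\}$ be a partition of $\{1,\dots,D\}$
into groups of size at most $g$. For $1\le s\le G$, let $\Sigma_s$ be the set of
$x\in\mathbb C^D$ with $\|x\|\le1$ that are supported on at most $s$ groups. Given a
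unitary $D\times D$ matrix $\Psi$, the group restricted isometry constant of
$m^{-1/2}\B\Psi$ is
\[
\delta_s=\sup_{x\in\Sigma_s}\big|m^{-1}\|\B\Psi x\|^2-\|x\|^2\big|.
\]
Earlier results use the coherence
$\mu=\min\{1,\sqrt d\max_{i,j}\|(\psi_i)_{\mathcal S_j}\|\}$, where $\psi_i$ is the
$i$-th row of $\Psi$. For sub-Gaussian entries, the condition given in \cite{KBM} for
$\PP\{\delta_s\le\delta\}\ge1-\eta$ is
\[
m\gtrsim\delta^{-2}\big[s\mu^2\log D\,\log^2s\,\big(\log G+g\log(s/\mu)\big)
+\log(1/\eta)\big].
\]
For $\varphi$-sub-Gaussian entries, the condition in \cite[Theorem 3.3]{CDD} is
\begin{equation}\label{eq:CDD}
m\gtrsim\delta^{-2}\big[s^2\mu^2\log^2D\,\big(\log^2G+g^2\log^2(s/\mu)\big)
+\log(1/\eta)\big].
\end{equation}

Let $\Psi_{lj}$ be the submatrix of $\Psi$ with rows in the $l$-th block and columns
in $\mathcal S_j$. We use the \emph{block coherence}
$\kappa=\max_{l,j}\|\Psi_{lj}\|$. The columns of $\Psi$ are unit vectors and
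$\|\Psi_{lj}\|\le\min\{1,\|\Psi_{lj}\|_F\}$, so $L^{-1/2}\le\kappa\le\mu$. Put
$\rho=s\kappa^2$ and, for $\beta\in\{2,\alpha\}$,
\begin{gather*}
K_\beta=1+\rho\Big[g+\log^{2/\beta}\frac{eG}{s}
+\log\Big(1+\frac1\rho\Big)\log^{2/\beta}s\Big],\\
K_\beta(\eta)=K_\beta+\log^{2/\beta}(1/\eta).
\end{gather*}

\begin{theorem}\label{thm:RIP}
Let $\delta,\eta\in(0,1)$. Then $\delta_s\le\delta$ with probability at least $1-\eta$,
provided that
\begin{equation}\label{eq:main}
m\ge C\big[\delta^{-2}K_2(\eta)+\delta^{-\alpha}K_\alpha(\eta)^{\alpha/2}
+\delta^{-1}K_\alpha(\eta)\big].
\end{equation}
In particular, $m\ge C\delta^{-2}K_\alpha(\eta)$ suffices. If $\rho\ge1$, the middle
term in \eqref{eq:main} can be omitted, and
$\E\delta_s\lesssim\sqrt{K_2/m}+K_\alpha/m$.
\end{theorem}

\begin{remark}
The case $\alpha=1$ covers every $\varphi$. Since $1/\rho\le D$ and $s\le G$, we have
$K_1-1\lesssim s\mu^2(g+\log D\log^2G)$, with logarithms read as at least one. This
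is smaller than the main term of \eqref{eq:CDD} by a factor of order at least
$s\log D$. For the dependence on $\eta$, see Remark \ref{rem:eta}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:RIP}]
Regard $\mathbb C^D$ as a real Euclidean space, with groups of dimension at most $2g$.
The real linear map $Ux=\operatorname{Re}(\Psi x)$ has norm at most $1$, and its
blocks $U_{lj}$ have norm at most $\kappa$. Let $T=U\Sigma_s$. Since $\B$ is real and
$\operatorname{Im}(\Psi x)=U(-ix)$, we have $\delta_s\le2\Delta_T$. We shall prove that
\begin{equation}\label{eq:omega}
\omega_\alpha(T)^2\lesssim K_\alpha .
\end{equation}

\emph{Step 1: a potential.} This step uses only the stated bounds on $U$, on its
blocks and on the group dimensions. For a vector $y$ with group components $y_j$ and
for $q\ge2$, let
\[
F_q(y)=s^{1-2/q}\Big(\sum_{j\le G}\|y_j\|^q\Big)^{2/q}.
\]
H\"older's inequality gives $\ip{y}{x}^2\le F_q(y)$ for $x\in\Sigma_s$. Choose
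$q=4\lceil\log(eG/s)\rceil$ and $r=2+\log_+(1/\rho)$, and define on $\R^D$
\[
F(y)=2\min\{F_q(y')+F_r(y''):y'+y''=U^\top y\}.
\]
This function is convex, vanishes at $0$, and satisfies (a) of Proposition
\ref{prop:width}. Starting from a minimizing pair $(y',y'')$, we check (b) by adding
the increment to $y'$, and (c) by adding it to $y''$.

For (b), put $n=q/2$, an even integer. Let $X$ be symmetric with
$\|X\|_{L_k}\le bk^{1/\alpha}$ for all $k\ge1$. For $1\le i\le n/2$, since
$2/\alpha\ge1$,
\[
\binom n{2i}\E X^{2i}\le\Big(\frac{en}{2i}\,b\,(2i)^{1/\alpha}\Big)^{2i}
\le\Big(\frac n{2i}\,e^2b^2n^{2/\alpha}\Big)^i
\le\binom{n/2}{i}\big(e^2b^2n^{2/\alpha}\big)^i .
\]
Expanding $\E(1+X)^n$, we obtain
\begin{equation}\label{eq:hyper}
\|1+X\|_{L_n}\le1+e^2b^2n^{2/\alpha}.
\end{equation}
Let $Y=uU^\top\zeta_l$, so that $Y_j=uU_{lj}^\top\zeta_l$. If $y_j'\ne0$, Lemma
\ref{lem:GK} allows us to apply \eqref{eq:hyper} to $X=2\ip{y'_j}{Y_j}/\|y'_j\|^2$ with
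$b=C|u|\kappa/\|y'_j\|$. Also, $\|Y_j\|$ is a $|u|\kappa$-Lipschitz function of
$\zeta_l$ with $\E\|Y_j\|^2\le2gu^2\kappa^2$. By Lemma \ref{lem:conc}, its $L_q$-norm
is at most $C|u|\kappa(\sqrt g+q^{1/\alpha})$. Expanding the square, we get for every $j$
\[
\big\|\,\|y'_j+Y_j\|^2\big\|_{L_n}\le\|y'_j\|^2+Cu^2\kappa^2(g+q^{2/\alpha}).
\]
Jensen's inequality and the triangle inequality in $\ell_n$ now give
\[
\E F_q(y'+Y)\le F_q(y')+Cs(G/s)^{1/n}u^2\kappa^2(g+q^{2/\alpha}).
\]
As $(G/s)^{1/n}\le e$, condition (b) holds with $A=C\rho(g+\log^{2/\alpha}(eG/s))$.

For (c), the space $\ell_r(\ell_2)$ embeds isometrically in $L_r$. So the smoothness
inequality for $L_r$ \cite{BCL} gives
\[
F_r(y''+w)+F_r(y''-w)\le2F_r(y'')+2(r-1)F_r(w).
\]
If $v$ lies in one block and $w=U^\top v$, then $\|w\|\le\|v\|$ and
$\max_j\|w_j\|\le\kappa\|v\|$. Hence $F_r(w)\le\rho^{1-2/r}\|v\|^2$. By the choice of
$r$,
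\[
(r-1)\rho^{1-2/r}\lesssim h(\rho):=\rho\log(1+1/\rho).
\]
Proposition \ref{prop:width} yields
\begin{equation}\label{eq:withL}
\omega_\alpha(T)^2\lesssim1+\rho\big(g+\log^{2/\alpha}(eG/s)\big)
+h(\rho)\log^{2/\alpha}(eL).
\end{equation}

\emph{Step 2: merging blocks.} Give each block $l$ an independent uniform color
$\chi(l)$ out of $L'=\lceil4sg\kappa^{-4}\rceil$ colors, and merge blocks of the same
color. Call the group $j$ \emph{bad} if
\[
\sum_{l\ne l':\ \chi(l)=\chi(l')}\|U_{lj}U_{l'j}^\top\|_F^2>\kappa^4 .
\]
The sum over all pairs $l,l'$ is the squared Frobenius norm of a contraction of rank
at most $2g$. So $j$ is bad with probability at most $2g/(L'\kappa^4)\le1/(2s)$. If
$j$ is not bad and $V$ is a merged block of $U$ in group $j$, then
$\|VV^\top\|\le2\kappa^2$, because the block diagonal part of $VV^\top$ and the
remainder each have norm at most $\kappa^2$.

Let $U_\chi$ be $U$ with the columns of the bad groups set to zero. Let
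$T_\chi=U_\chi\Sigma_s$, equipped with the merged blocks. Step 1 applies to $T_\chi$,
with $2\rho$ in place of $\rho$ and with at most $L'$ blocks. For $z=Ux$, for every
$\chi$, and for independent random signs $\sigma_l$,
\[
\sum_l\ip{\zeta_l}{z_l}^2
=\E_\sigma\sum_{i\le L'}\Big(\sum_{\chi(l)=i}\ip{\sigma_l\zeta_l}{z_l}\Big)^2 .
\]
Each fixed $x\in\Sigma_s$ vanishes on all bad groups with probability at least $1/2$,
and then $z\in T_\chi$. Therefore
$\|\zeta\|_T^2\le2\E_\chi\E_\sigma\|(\sigma_l\zeta_l)_l\|_{T_\chi}^2$. By symmetry of
$\zeta$, we get $\omega_\alpha(T)^2\le2\E_\chi\omega_\alpha(T_\chi)^2$. Since
$h(2\rho)\le2h(\rho)$, \eqref{eq:withL} holds with $L'$ in place of $L$.

Now $L'\le5s^3(\rho g)\rho^{-3}$, so
\[
\log(eL')\lesssim1+\log s+\log_+(\rho g)+\log_+(1/\rho).
\]
Moreover $h(\rho)\le1$, $\log_+^{2/\alpha}(\rho g)\lesssim\rho g$ and
$h(\rho)\log_+^{2/\alpha}(1/\rho)\lesssim1$. This proves \eqref{eq:omega}.

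\emph{Step 3: conclusion.} Use \eqref{eq:omega} for the exponents $\alpha$ and $2$,
and Theorem \ref{thm:HW} with $p=\log(e/\eta)$. With probability at least $1-\eta$,
\[
m\delta_s\lesssim\sqrt{mK_2(\eta)}+m^{1/\alpha^*}\sqrt{K_\alpha(\eta)}+K_\alpha(\eta).
\]
So \eqref{eq:main} is sufficient. We always have $K_2(\eta)\lesssim K_\alpha(\eta)$,
which gives the second assertion. If $\rho\ge1$, then $h(\rho)\ge\log2$ and
$K_\alpha(\eta)\lesssim K_2(\eta)^{2/\alpha}$. The middle term above is then at most
$C\sqrt{mK_2(\eta)}$ if $m\ge K_2(\eta)$, and at most $CK_\alpha(\eta)$ otherwise. The
bound in expectation follows in the same way.
\end{proof}

\subsection{Optimality}
For any basis $\Psi$, the event $\delta_s\le1$ implies $\sup_{z\in T}\|\B z\|^2\le2m$,
where $T=\operatorname{Re}(\Psi\Sigma_s)$. By Theorem \ref{thm:HW}, the group-RIP
threshold for the law $\nu_\alpha$ at fixed distortion therefore has order
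$1+\omega_\alpha(T)^2$ \emph{in every basis}. It remains to show that
\eqref{eq:omega} is attained.

Let $L$ and $s$ be powers of two and let $n,g\ge1$. Put $d=ng$ and $G=nL$, and assume
$s\le G$. Divide each block into $n$ segments of length $g$, and take the $G$ segments
as the groups. Let $\Psi=\mathsf H\otimes I_d$, where $\mathsf H$ is the orthogonal
$L\times L$ Walsh matrix. Then $\kappa^2=1/L$ and $\rho=s/L$. Up to constant factors,
this realizes all $s,g,G,\kappa$ with $G\kappa^2\ge1$. That condition is automatic
when $G\ge L$, and in particular for ordinary sparsity.

\begin{theorem}\label{thm:lower}
For this basis and entries of law $\nu_\alpha$, the inequality
$\PP\{\delta_s\le1\}\ge1/2$ implies $m\gtrsim K_\alpha$. If $\rho\ge2$, then for all
$m\ge1$,
\[
\E\delta_s\asymp\sqrt{\frac{K_2}{m}}+\frac{K_\alpha}{m}.
\]
\end{theorem}

\begin{proof}
Take $N$ independent vectors in $\R^g$ with i.i.d.\ coordinates of law $\nu_\beta$.
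Let $J_\beta(k,N,g)$ be the expected norm of the concatenation of the $k$ longest.
Then
\begin{equation}\label{eq:J}
J_\beta(k,N,g)^2\gtrsim k\big(g+\log^{2/\beta}(eN/k)\big).
\end{equation}
The first term comes from any $k$ fixed vectors. For the second, form $k$ disjoint
families of $\lfloor N/k\rfloor$ vectors, and select in each the vector whose first
coordinate is largest in absolute value.

We claim that $\omega_\alpha(T)^2\gtrsim K_\alpha$, which gives the first assertion.
Since $T$ contains a unit vector, $\omega_\alpha(T)\ge1$.

Suppose first that $\rho\ge1$. If $y\in\R^d$ is a unit vector supported on $\rho$
segments, then $\Psi^\top(e_l\otimes y)$ is supported on $L\rho=s$ groups. So
$e_l\otimes y\in T$ for every $l$, and
\[
\omega_\alpha(T)\ge\max\{J_\alpha(\rho,n,g),\,J_\alpha(1,G,g)\}.
\]
The claim follows from \eqref{eq:J}, because $n/\rho=G/s$, $G\ge s$ and
$h(\rho)\le1$.

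Suppose next that $\rho=2^{-t}<1$. We use indicators of subspaces, as in the lower
bound for subsampled Walsh matrices in \cite{BLLMR}. Index the blocks by
$\mathbb F_2^{\log_2L}$. The indicator of an affine subspace $V$ of dimension $t$ has
exactly $L2^{-t}=s$ nonzero Walsh coefficients. Hence
$\sqrt\rho\,\mathbf 1_V\otimes y\in T$ for every unit vector $y$ supported on one
segment. Any $t+1$ blocks lie in some such $V$. Choose $V$ and $y$ to capture the
longest segment of $\zeta$; alternatively, take $y=e_1$ and let $V$ contain the $t+1$
blocks with the largest $|\ip{\zeta_l}{e_1}|$. This gives
\[
\omega_\alpha(T)^2\ge\rho\max\{J_\alpha(1,G,g)^2,\,J_\alpha(t+1,L,1)^2\}.
\]
Since $L/(t+1)\ge s$ and $t+1\ge\log(1+1/\rho)$, the claim follows again.

Finally, let $\rho\ge2$. Let $y$ range over the unit vectors of $\R^d$ supported on
$\rho-1$ segments other than the first. The vectors $e_l\otimes(e_1\pm y)/\sqrt2$ lie
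in $T$, so polarization gives
\[
m\delta_s\ge\max_l\sup_y|\ip{\Phi_le_1}{\Phi_ly}|.
\]
Condition on the columns $\Phi_le_1$. By Lemma \ref{lem:comp}, replacing the other
entries by standard Gaussians increases the expectation of the right side by at most
a constant factor. After this replacement, the right side has the law of
$\max_l\|\Phi_le_1\|\sup_y|\ip{\zeta^{(2)}_l}{y}|$. Jensen's inequality,
$\E\|\Phi_le_1\|\gtrsim\sqrt m$ and \eqref{eq:J} give
\[
m\E\delta_s\gtrsim\sqrt m\,\max\{J_2(\rho-1,n-1,g),\,J_2(1,G-L,g)\}
\gtrsim\sqrt{mK_2}\ge1 .
\]
As $\Psi$ is real, $\Delta_T\le\delta_s$. The claim and Theorem \ref{thm:HW}(ii) then
give $K_\alpha\lesssim m\E\delta_s+1\lesssim m\E\delta_s$. The matching upper bound is
part of Theorem \ref{thm:RIP}.
\end{proof}

\begin{remark}\label{rem:eta}
If $\rho\ge1$ in this example, $T$ contains a coordinate vector. A single entry
exceeding $\sqrt{2m}$ then forces $\delta_s>1$, so
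$\PP\{\delta_s>1\}\ge\exp(-Cm^{\alpha/2})$. Hence $m\gtrsim\log^{2/\alpha}(1/\eta)$ is
necessary. In particular, the term $\log(1/\eta)$ in \eqref{eq:CDD} has to be replaced
by a higher power for general $\varphi$. The tail bound in \cite[Corollary 3.1]{CDD}
leads to its square.
\end{remark}

\begin{remark}
Take $g=1$ and $s\asymp\sqrt D$ in the example. At fixed distortion, the total number
$mL$ of measurements needed has order
\[
L+s\,\log^{2/\alpha}D\;\log(e+L/s).
\]
So a bounded number of measurements per sensor suffices exactly when $L$ has order at
least $s\log^{2/\alpha}D\,\log\log D$. For $\rho<2$ we claim optimality only at fixed
distortion.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALLPT} Adamczak, R., Lata{\l}a, R., Litvak, A., Pajor, A. and
Tomczak-Jaegermann, N. (2012). Chevet type inequality and norms of submatrices.
\emph{Studia Math.} 210, 35--56.

\bibitem{ALPT} Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011).
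Restricted isometry property of matrices with independent columns and neighborly
polytopes by random sampling. \emph{Constr. Approx.} 34, 61--88.

\bibitem{BCL} Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and
smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 463--482.

\bibitem{BLLMR} B{\l}asiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2023).
An improved lower bound for sparse reconstruction from subsampled Walsh matrices.
\emph{Discrete Analysis}.

\bibitem{BIK} Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and
restricted isometry via entropic descent. arXiv:2609.22568.

\bibitem{CT} Cand\`es, E. and Tao, T. (2005). Decoding by linear programming.
\emph{IEEE Trans. Inform. Theory} 51, 4203--4215.

\bibitem{CDD} Chen, Y., Dai, G. and Ding, K. (2024). The restricted isometry property
of block diagonal matrices generated by $\varphi$-sub-Gaussian variables.
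arXiv:2411.08430.

\bibitem{DDW} Dai, G., Diao, T. and Wang, H. (2025). The exact group-sparse recovery
for block diagonal matrices with subexponential entries. arXiv:2506.17965.

\bibitem{DSUW} Dai, G., Su, Z., Ulyanov, V. and Wang, H. (2024). On log-concave-tailed
chaoses and the restricted isometry property. arXiv:2401.14860.

\bibitem{DHUW} Diao, T., Hu, X., Ulyanov, V. and Wang, H. (2026). Uniform concentration
for $\alpha$-subexponential random operators. arXiv:2603.09487.

\bibitem{EYRW} Eftekhari, A., Yap, H. L., Rozell, C. and Wakin, M. (2015). The
restricted isometry property for random block diagonal matrices.
\emph{Appl. Comput. Harmon. Anal.} 38, 1--31.

\bibitem{GK} Gluskin, E. and Kwapie\'n, S. (1995). Tail and moment estimates for sums
of independent random variables with logarithmically concave tails.
\emph{Studia Math.} 114, 303--309.

\bibitem{KBM} Koep, N., Behboodi, A. and Mathar, R. (2022). The restricted isometry
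property of block diagonal matrices for group-sparse signal recovery.
\emph{Appl. Comput. Harmon. Anal.} 60, 333--367.

\bibitem{KMR} Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos
processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67,
1877--1904.

\bibitem{LS} Lata{\l}a, R. and Strzelecka, M. (2023). Chevet-type inequalities for
subexponential Weibull variables and estimates for norms of random matrices.
arXiv:2309.04214.

\bibitem{Led} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}.
American Mathematical Society.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.

\bibitem{T94} Talagrand, M. (1994). The supremum of some canonical processes.
\emph{Amer. J. Math.} 116, 283--325.

\bibitem{Tbook} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic
Processes}. Springer.

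\end{thebibliography}
\end{document}
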